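# Perturbed leaders against adaptive adversaries: $T^{1/3}$ streams are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies of a perturbed-leader algorithm are needed to withstand an adaptive adversary when past perturbations are never redrawn. With $N$ actions and horizon $T$, following a random one of $m$ leaders with random-walk perturbations has worst-case expected regret of order $\sqrt{T\log N}+T\min(N,m)/m^{3/2}$, up to a factor of $\log(mN)$ in the second term. For fixed $N$, the same rate holds, up to logarithms, for $m$ streams of sampled fictitious play, a single stream of which was known to incur linear regret. About $T^{1/3}$ streams are thus necessary and sufficient for regret near $\sqrt T$. If the adversary can see the ensemble, or if the perturbations are fixed at the start, the long-run regret is instead at least of order $T\min(N,m)/m$.

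## 1 Introduction

Follow-the-perturbed-leader (Hannan, 1957; Kalai and Vempala, 2005) plays the action that does best on a noisy version of the past. In several natural forms of it, each observation is perturbed once, on arrival: by adding noise (Devroye et al., 2013), by dropout (van Erven et al., 2014), or by keeping or discarding it at the toss of a coin (Li and Tewari, 2018). We call such a sequence of perturbed observations a *stream*. A model fitted to a stream can be updated incrementally, and the data then thrown away. Online bagging (Oza and Russell, 2001) and bootstrap Thompson sampling (Eckles and Kaptein, 2014) run several streams side by side for this reason.

The regret bounds for a single stream assume that the payoffs are fixed in advance. An opponent who reacts to the learner, as the other players in a repeated game do, can learn the perturbations and exploit them. Indeed, Li and Tewari (2018, Theorem 4.5) prove that one stream of sampled fictitious play can incur linear regret. The standard remedy is to redraw the entire perturbation in every round (Hutter and Poland, 2005; Cesa-Bianchi and Lugosi, 2006, Lemma 4.1). For a learner that fits a model to perturbed data, this means refitting from scratch, or else maintaining $T$ streams and using each just once. What happens between one stream and $T$ has, to our knowledge, remained open, even for two actions.

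The usual analysis bounds the probability that the leader changes, using that the perturbation is spread out and independent of the payoffs. That independence is lost as soon as a stream is reused. The adversary may then steer the payoffs so as to hold the stream close to a tie, where its leader changes often.

We resolve the question for random-walk perturbations and, at any fixed number of actions, for sampled fictitious play, with bounds that match up to logarithms. The cost of reuse decays as $m^{-3/2}$ in the number of streams. Two limits on the adversary combine to give this rate. It can hold only a few streams near a tie at once, and it learns their positions too slowly to hold them very near.

## 2 Ensembles of perturbed leaders

This section gives the setting, the algorithm and the results, and then relates them to earlier work. Our notation is as follows.

**Numbers and vectors.** We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. For a vector $y$, $\max y$ is its largest entry and $\operatorname{gap}(y)$ is the difference between its two largest entries. Its *leader* is the smallest index at which the maximum is attained.

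**Constants.** The letters $c,C$ denote positive universal constants. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold up to such constants.

**Information.** We write $I$ for mutual information, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy, all in nats.

### 2.1 Problem setting: prediction against adaptive adversaries

There are $N\ge2$ actions. In each round $t\in[T]$, the learner chooses $A_t\in[N]$ and the adversary simultaneously chooses payoffs $g_t\in[-1,1]^N$. The learner earns $g_{t,A_t}$ and observes $g_t$. With $G_t=\sum_{s\le t}g_s$, its expected regret is
$$R(T)=\mathbb E\Big[\max G_T-\sum_{t=1}^Tg_{t,A_t}\Big].$$

An adversary is *adaptive* if $g_t$ is a function of $A_1,\dots,A_{t-1}$ and of its own private randomness. This is the standard notion. We call it *omniscient* if $g_t$ may also depend on everything that the learner drew before round $t$. Any bound that holds for all omniscient adversaries therefore covers the adaptive ones.

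### 2.2 Algorithm: following a random stream

The ensemble has $m$ members. Member $j$ keeps a score vector $Y^j_t\in\mathbb R^N$, with $Y^j_0=0$.

> **Algorithm 1.** In each round $t$:
> 1. Each member $j$ votes for the leader $A^j_t$ of $Y^j_{t-1}$.
> 2. Draw $J_t$ uniformly from $[m]$, play $A_t=A^{J_t}_t$ and observe $g_t$.
> 3. Update every member by one of the following rules:
> $$\text{(RW)}\quad Y^j_t=Y^j_{t-1}+g_t+\epsilon^j_t,\qquad \epsilon^j_t\text{ uniform on }\{\pm1\}^N,$$
> $$\text{(SFP)}\quad Y^j_t=Y^j_{t-1}+(1+\epsilon^j_t)g_t,\qquad \epsilon^j_t\text{ uniform on }\{\pm1\}.$$

The rule is fixed throughout, and all draws are independent. With $m=1$, (RW) is the algorithm of Devroye et al. (2013), up to scaling and a one-round shift of the noise. Likewise, (SFP) with $m=1$ is the single-stream sampled fictitious play of Li and Tewari (2018). For general $m$, it is online bagging with double-or-nothing weights.

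### 2.3 Regret bounds for ensembles of perturbed leaders

Throughout, let
$$k=N\wedge m\quad\text{and}\quad\Lambda=\log(2mN).$$

**Theorem 1 (Upper bounds).** *For all $m,T\ge1$ and every adaptive adversary,*
$$R(T)\le C\Big(\sqrt{T\log N}+\frac{k\Lambda T}{m^{3/2}}\Big)\quad\text{under (RW)},$$
$$R(T)\le CN^2\Big(\sqrt{T\log(2T)}+\frac{k\Lambda T}{m^{3/2}}\Big)\quad\text{under (SFP)}.$$
*For omniscient adversaries, both bounds hold with $m$ in place of $m^{3/2}$.*

**Theorem 2 (Lower bounds).** *Under either rule, for all $m\ge1$ and $T\ge\log N$, some adaptive adversary forces*
$$R(T)\ge c\Big(\sqrt{T\log N}+\frac{kT}{m^{3/2}}\Big).$$
*Some omniscient adversary forces the same bound with $m$ in place of $m^{3/2}$.*

The exponent $3/2$ depends on new noise continuing to arrive, as the next result shows.

**Proposition 3 (Frozen perturbations).** *Suppose instead that $Y^j_t=G_t+Z^j$ for all $t\ge0$, where $Z^1,\dots,Z^m$ are drawn at the start and $\mathbb E\|Z^j\|_\infty\le\eta$ for some $\eta\ge1$. If $T\ge1100m^2\eta$, then some adaptive adversary forces $R(T)\ge kT/(128m)$.*

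**Remark 1 (Ensemble size).** Up to logarithmic factors, (RW) attains the minimax regret against adaptive adversaries precisely when $m\gtrsim(N^2T)^{1/3}\wedge T$. For fixed $N$, the threshold for both rules is $T^{1/3}$. Against omniscient adversaries it is $T^{1/2}$.

**Remark 2 (Ensembles of fixed size).** Under (RW), an ensemble of size of order $\delta^{-2}\log^2(N/\delta)$ has long-run average regret at most $\delta$. With frozen perturbations of size $o(T)$, Proposition 3 shows that $m\ge N/(128\delta)$ is needed whenever $\delta<1/128$. The two requirements differ exponentially in their dependence on $N$.

**Remark 3 (Where the exponent comes from).** The intuition is as follows. A member that is alone in voting for an action is heard once every $m$ rounds, and in between its scores diffuse by about $\sqrt m$. The adversary can therefore hold it within $\sqrt m$ of a tie, but no closer. Such a member changes its vote at rate $m^{-1/2}$ and carries weight $1/m$. About $k$ members can be held in this way at once.

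### 2.4 Comparison to earlier results

**Remark 4.** Devroye et al. (2013) prove regret of order $\sqrt{T\log N}$ for one random-walk stream against a fixed payoff sequence. Li and Tewari (2018) prove regret of order $N^2\sqrt T$, up to logarithms, against adaptive adversaries when the past is resampled in every round. For general payoffs, that procedure stores and revisits all past observations. Theorem 1 gives the same order in expectation using $\tilde O(N^{2/3}T^{1/3})$ score vectors and no stored data. Theorem 2 shows that their negative result for one stream persists for every fixed number of streams.

**Remark 5.** There are general ways to protect a randomised algorithm from adaptivity. Gonen et al. (2019) use $T$ copies of an online learner. For estimation problems, private aggregation answers $T$ adaptive queries with $\tilde O(\sqrt T)$ copies (Hassidim et al., 2020; Beimel et al., 2022), and Blanc (2023) shows that subsampling gives similar protection in adaptive data analysis. These arguments keep the *total* information revealed about each copy small. Here, for fixed $N$, that total is bounded by about $T/m^2$, which is small only once $m\gg\sqrt T$. To go below $\sqrt T$, we also account for the information that new noise destroys.

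## 3 Analysis of ensembles of perturbed leaders

Section 3.1 collects three lemmas common to both rules. We apply them to (RW) in Section 3.2 and to (SFP) in Section 3.3, and prove the lower bounds in Section 3.4. The remaining proofs, including that of Proposition 3, are in the appendices.

### 3.1 Master lemmas: switching, leakage and selection

Define the *switching costs*
$$D^j_t=\max Y^j_t-Y^j_{t,A^j_t}\quad\text{and}\quad L=\mathbb E\sum_{t=1}^T\sum_{j=1}^mD^j_t.$$
Scores move by at most $2$ per round, so $0\le D^j_t\le4$. Moreover,
$$\max Y^j_t-\max Y^j_{t-1}=D^j_t+(Y^j_t-Y^j_{t-1})_{A^j_t}.\tag{1}$$

Let $Z^j_t=Y^j_t-G_t$. Under either rule, each coordinate of $Z^j$ is a martingale with increments bounded by $1$. Hence
$$\mathbb E\|Z^j_t\|_\infty\le\sqrt{2t\log(2N)}\le2\sqrt{t\log N}.\tag{2}$$
The first lemma is a two-sided form of the be-the-leader argument.

**Lemma 4 (Switching).** *For every omniscient adversary, $|R(T)-L/m|\le2\sqrt{T\log N}$.*

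*Proof.* Let $n_{t,i}$ be the number of votes for action $i$ in round $t$. Summing (1) and integrating out the signs of each round gives
$$\sum_j\mathbb E\max Y^j_T=L+\mathbb E\sum_{t,i}n_{t,i}g_{t,i}.\tag{3}$$
The last term is $m$ times the learner's expected payoff. Since $|\max Y^j_T-\max G_T|\le\|Z^j_T\|_\infty$, the result follows from (2). ∎

When proving upper bounds for an adaptive adversary, we condition on its private randomness, and so take it to be deterministic. Let $\epsilon^j$ collect the signs of member $j$ over all rounds, and set
$$H^j_t=\big(A_1,\dots,A_t,(\epsilon^l)_{l\ne j}\big),\qquad\iota^j_t=I(\epsilon^j;A_t\mid H^j_{t-1}).$$
Thus $\iota^j_t$ measures what round $t$ reveals about member $j$ to someone who knows all the other members. Note that $H^j_t$ determines $g_1,\dots,g_t$. Also, $\epsilon^j_t$ is independent of $(H^j_t,\epsilon^j_1,\dots,\epsilon^j_{t-1})$.

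**Lemma 5 (Leakage).** *For every deterministic adaptive adversary and every $t$, we have $\sum_j\iota^j_t\lesssim k\Lambda/m$.*

The proof, in Appendix A, is a leave-one-out calculation of the kind used by Feldman and Steinke (2018) and Blanc (2023). The third lemma is a conditional form of the selection-bias bound of Russo and Zou (2016).

**Lemma 6 (Selection).** *Suppose that, given $V$, the coordinates of $\xi$ are independent and lie in $[-1,1]$. Let $\varphi$ be a bounded vector-valued function of $(V,W)$. Then, for all $w>0$,*
$$\mathbb E\big\langle\xi-\mathbb E[\xi\mid V],\varphi\big\rangle\le w\,I(\xi;W\mid V)+\frac{\mathbb E\|\varphi\|_2^2}{2w}.$$

*Proof.* By the Donsker–Varadhan inequality and Hoeffding's lemma,
$$\mathrm{KL}(P_{\xi\mid V,W}\,\|\,P_{\xi\mid V})\ge\frac1w\big\langle\mathbb E[\xi\mid V,W]-\mathbb E[\xi\mid V],\varphi\big\rangle-\frac{\|\varphi\|_2^2}{2w^2}.$$
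Take expectations and multiply by $w$. ∎

### 3.2 Proof of Theorem 1: random-walk perturbations

For $w\ge1$, define
$$p_w(y)_i=\frac{e^{y_i/w}}{\sum_le^{y_l/w}},\qquad\kappa_w(y)=1-\|p_w(y)\|_2^2,\qquad K(w)=\sum_{t=1}^T\sum_{j=1}^m\mathbb E\kappa_w(Y^j_t).$$
The function $\kappa_w$ is a soft indicator that $y$ is within about $w$ of a tie. Its basic properties are verified in Appendix B.

**Claim 7.** *Let $w\ge1$, $y\in\mathbb R^N$, and let $\epsilon$ be uniform on $\{\pm1\}^N$. Then:*

- *(a) $\kappa_w(y')\asymp\kappa_w(y)$ whenever $\|y'-y\|_\infty\le1$;*
- *(b) $\mathbb E\langle\epsilon,p_w(y+\epsilon)\rangle\asymp\mathbb E\kappa_w(y+\epsilon)/w$;*
- *(c) $\|p_1(y)-p_w(y)\|_2^2\le8\kappa_w(y)$;*
- *(d) $\kappa_1(y)\gtrsim1$ whenever $\operatorname{gap}(y)\le4$.*

The next lemma, proved in Appendix C, says that no adversary can crowd many members near ties.

**Lemma 8 (Crowding under (RW)).** *For every omniscient adversary and $1\le w\le m$,*
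$$K(w)\lesssim mw\sqrt{T\log N}+k\Lambda T.$$

*Proof of Theorem 1 for (RW).* If $D^j_t>0$, then $\operatorname{gap}(Y^j_t)\le D^j_t\le4$. So $L\lesssim K(1)$ by Claim 7(d). The omniscient bound now follows from Lemma 4 and Lemma 8 with $w=1$.

For an adaptive adversary, we compare $K(1)$ with $K(w)/w$ for a larger $w$. Fix a member $j$ and drop the superscript.

*Step 1: the information budget.* Since $\epsilon_t$ is independent of $(Z_{t-1},H_t)$, the chain rule gives
$$I(Z_{t-1};H_t)=I(Z_{t-1},\epsilon_t;H_t)=I(Z_t;H_t)+I(\epsilon_t;H_t\mid Z_t).$$
Since $Z_{t-1}$ is a function of the member's signs, we also have
$$I(Z_{t-1};H_t)\le I(Z_{t-1};H_{t-1})+\iota_t.$$
Combining these and telescoping from $Z_0=0$,
$$\sum_tI(\epsilon_t;H_t\mid Z_t)\le\sum_t\iota_t.\tag{4}$$
In words, the noise cannot destroy more information than the actions have supplied. Such balances are familiar in filtering (Mitter and Newton, 2005).

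*Step 2: comparing scales.* Given $Z_t$, the coordinates of $\epsilon_t$ are independent. By exchangeability of the increments, $\mathbb E[\epsilon_t\mid Z_t]=Z_t/t$. Apply Lemma 6 with
$$\xi=\epsilon_t,\qquad V=Z_t,\qquad W=H_t,\qquad\varphi=p_1(Y_t)-p_w(Y_t).$$
This is allowed because $Y_t=G_t+Z_t$ is a function of $(Z_t,H_t)$. Using $\|\varphi\|_1\le2$, inequality (2) and Claim 7(c), we obtain
$$\mathbb E\langle\epsilon_t,p_1(Y_t)\rangle\le\mathbb E\langle\epsilon_t,p_w(Y_t)\rangle+4\sqrt{\frac{\log N}t}+\frac4w\mathbb E\kappa_w(Y_t)+w\,I(\epsilon_t;H_t\mid Z_t).$$
Apply Claim 7(b) to both inner products, conditionally on $y=Y_{t-1}+g_t$. Then sum over $t$ and $j$. By (4) and Lemma 5,
$$K(1)\lesssim\frac{K(w)}w+m\sqrt{T\log N}+\frac{wk\Lambda T}m.$$

*Step 3: choosing the scale.* Lemma 8 now gives
$$L\lesssim m\sqrt{T\log N}+k\Lambda T\Big(\frac1w+\frac wm\Big).$$
Take $w=\sqrt m$ and apply Lemma 4. ∎

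### 3.3 Proof of Theorem 1: sampled fictitious play

Under (SFP), the adversary also chooses the step sizes of the random walks, so the perturbations are no longer independent across members. As in Li and Tewari (2018), we consider one pair of actions $a\ne a'$ at a time. Let
$$\alpha_t=\tfrac12(g_{t,a}-g_{t,a'})\in[-1,1],\qquad y^j_t=\tfrac12(Y^j_{t,a}-Y^j_{t,a'})=\sum_{s\le t}(1+\epsilon^j_s)\alpha_s,$$
and let $M_t(r)=\#\{j:|y^j_t|\le r\}$.

Suppose $D^j_t>0$, and take $a$ and $a'$ to be the old and new leaders. Then $y^j_{t-1}\ge0>y^j_t$, so $|y^j_{t-1}|\le2$ and $D^j_t=-2y^j_t\le4|\alpha_t|$. Therefore
$$L\le4\sum_{a\ne a'}L_{aa'},\quad\text{where}\quad L_{aa'}=\mathbb E\sum_t|\alpha_t|M_{t-1}(2).\tag{5}$$
Write $\Delta=\sqrt{T\log(2T)}+T/m^{3/2}$.

**Lemma 9 (Crowding under (SFP)).** *For every omniscient adversary and every pair of actions, there are nonnegative random variables $X,\rho_1,\dots,\rho_T$ such that*
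$$M_{t-1}(r)\le m\rho_tr+X\quad\text{for all }t\in[T]\text{ and }r\ge1,$$
*with $\sum_t|\alpha_t|\rho_t\lesssim\Delta$ and $\mathbb EX\lesssim\log(2m)$.*

The proof, in Appendix D, takes a time-uniform martingale bound for the whole ensemble at each point of a net. Janz et al. (2024) use this technique to control the singular values of an ensemble of adaptively driven random walks. We need counts in short intervals, which call for a different martingale.

*Proof of Theorem 1 for (SFP).* Fix a pair of actions and $w\ge1$. Let $r_t=w|\alpha_t|$. Call round $t$ *large* if $r_t>1$, and *small* otherwise.

*Step 1: small rounds.* By Lemma 9, these contribute at most $C(m\Delta+T\log(2m)/w)$ to $L_{aa'}$. When $w=1$, every round is small, so
$$L_{aa'}/m\lesssim\Delta+T\log(2m)/m.\tag{6}$$
With (5) and Lemma 4, this proves the omniscient bound. It also proves the adaptive bound when $m>T^{2/3}$, since the last term of (6) is then $O(\sqrt T)$. From here on, the adversary is adaptive and $m\le T^{2/3}$.

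*Step 2: the information budget.* Fix $j$ and drop the superscript. Let $\zeta$ be uniform on $[0,1]$ and independent of everything else, and set $\tilde y_t=y_t+\zeta$. The conditional densities below are finite mixtures of uniform densities, so their entropies are finite.

Given $(H_t,\epsilon_t)$, the variable $\tilde y_t$ is a known translate of $\tilde y_{t-1}$. Since $\epsilon_t$ is independent of $(H_t,\tilde y_{t-1})$,
$$I(\epsilon_t;\tilde y_t\mid H_t)=h(\tilde y_t\mid H_t)-h(\tilde y_{t-1}\mid H_t).$$
Given $H_{t-1}$, the variable $\tilde y_{t-1}$ is a function of $\zeta$ and the member's signs. By data processing,
$$h(\tilde y_{t-1}\mid H_{t-1})-h(\tilde y_{t-1}\mid H_t)=I(\tilde y_{t-1};A_t\mid H_{t-1})\le\iota_t.$$
Now $h(\tilde y_0\mid H_0)=0$, and $\tilde y_T$ lies in a fixed interval of length $4T+1$. Telescoping gives
$$\sum_tI(\epsilon_t;\tilde y_t\mid H_t)\le\log(4T+1)+\sum_t\iota_t.\tag{7}$$

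*Step 3: large rounds.* Let $\psi_r(x)$ be $x/r$ clipped to $[-5,5]$. The average of $\operatorname{sign}(\alpha_t)\,\epsilon_t\psi_r(\tilde y_t)$ over $\epsilon_t$ is
$$\tfrac12\big|\psi_r(\tilde y_{t-1}+2\alpha_t)-\psi_r(\tilde y_{t-1})\big|.$$
For $r=1$, this is at least $|\alpha_t|\mathbf 1[|y_{t-1}|\le2]$. For $r=r_t$ in a large round, it is at most $w^{-1}\mathbf 1[|y_{t-1}|\le8r_t]$.

Apply Lemma 6 with $\xi=\epsilon_t$, $V=H_t$, $W=\tilde y_t$ and
$$\varphi=\mathbf 1[t\text{ large}]\,\operatorname{sign}(\alpha_t)\,\big(\psi_1(\tilde y_t)-\psi_{r_t}(\tilde y_t)\big).$$
Here $\mathbb E[\xi\mid V]=0$ and $|\varphi|\le5\cdot\mathbf 1[t\text{ large},\,|y_{t-1}|\le8r_t]$. We obtain
$$\mathbb E\big[|\alpha_t|\mathbf 1[t\text{ large},\,|y_{t-1}|\le2]\big]\le\frac{14}w\,\mathbb P(t\text{ large},\,|y_{t-1}|\le8r_t)+w\,I(\epsilon_t;\tilde y_t\mid H_t).$$
In a large round, Lemma 9 gives $M_{t-1}(8r_t)/w\le8m|\alpha_t|\rho_t+X/w$. Sum over $t$ and $j$, use (7) and Lemma 5, and add the small rounds:
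$$L_{aa'}\lesssim m\Delta+\frac{T\log(2m)}w+wm\log(2T)+\frac{wk\Lambda T}m.$$
Take $w=\sqrt m$. As $m\le T^{2/3}$, we have $w\log(2T)\lesssim\sqrt T$. Thus $L_{aa'}/m\lesssim\Delta+k\Lambda T/m^{3/2}$, and (5) and Lemma 4 complete the proof. ∎

### 3.4 Proof of Theorem 2: lower bounds

Let $d=(N-1)\wedge m$, so that $d\ge k/2$. Our adversaries use two kinds of round:

- In a *listening* round, $g_t$ is a fresh uniform element of $\{\pm1\}^N$.
- In a *pushing* round, $g_t$ is determined by the past, with $g_{t,i}\in\{\pm1\}$ for $i\le d$ and $g_{t,i}=0$ for $i>d$.

Here the past means all draws made in earlier rounds, including the adversary's. Under either rule, the score increments have conditional mean $0$ in listening rounds and $g_t$ in pushing rounds.

*Step 1: a lower bound on the switching cost.* Use $\max Y^j_T\ge\frac12(Y^j_{T,j}+Y^j_{T,N})$ for $j\le d$, and $\max Y^j_T\ge Y^j_{T,N}$ for $j>d$. Since $\mathbb EY^j_{T,N}=0$, equation (3) yields
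$$L\ge\mathbb E\sum_{t\text{ pushing}}Q_t,\quad\text{where}\quad Q_t=\sum_{i\le d}\big(\tfrac12-n_{t,i}\big)g_{t,i}.\tag{8}$$
An omniscient adversary pushes in every round, setting $g_{t,i}=1$ if $n_{t,i}=0$ and $g_{t,i}=-1$ otherwise, for $i\le d$. Then $Q_t\ge d/2$, and so $L\ge dT/2$.

An adaptive adversary must first find out which actions have votes. Let $\ell=\lceil\sqrt m\rceil$ and $\tau=256\ell^2$, so that $256m\le\tau\le1024m$. Assume for now that $T\ge4\tau$. The adversary plays $b=\lfloor(T-\tau)/(\tau+\ell)\rfloor\gtrsim T/m$ blocks, and listens in all remaining rounds. Each block has $\tau$ listening rounds followed by $\ell$ pushing rounds. Call an action *heard* if the learner played it in one of the block's listening rounds. When pushing, the adversary gives each $i\le d$ payoff $-1$ if it was heard and $+1$ otherwise.

*Step 2: listening works unless members are near ties.* Consider the block that begins with round $s+1$. Call member $j$ *unsettled* if $\operatorname{gap}(Y^j_t)\le4\ell$ for some $t\in\{s,\dots,s+\tau\}$, and *settled* otherwise. Let $S$ be the set of unsettled members.

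Score differences move by at most $4$ per round, so a settled member casts the same vote throughout the block. Let $\nu_i$ be the number of settled members voting for $i$. For a pushing round $t$ of the block,
$$Q_t\ge\frac d2-|S|-\sum_{i\le d}\nu_i\mathbf 1[i\text{ unheard}]-\#\{i\le d:i\text{ heard},\ n_{t,i}=0\}.$$
The pair $(S,\nu)$ is independent of $J_{s+1},\dots,J_{s+\tau}$, and we condition on it. The $i$th term of the sum has mean at most $\nu_i(1-\nu_i/m)^\tau\le\nu_ie^{-2\nu_i}\le1/4$. An action that was heard but now has no votes must have been played by an unsettled member. The final count therefore has mean at most $\tau|S|/m\le1024|S|$.

Writing $u$ for the sum of $\mathbb E|S|$ over all blocks, (8) becomes
$$L\ge\ell bd/4-1025\,\ell u.\tag{9}$$

*Step 3: members near ties pay switching costs.* Fix a block and a member, and drop the superscript. On the event that the member is unsettled, let $\sigma$ be the first time in $\{s,\dots,s+\tau\}$ with $\operatorname{gap}(Y_\sigma)\le4\ell$. Let $a,a'$ index the two largest entries of $Y_\sigma$, and set $s'=s+2\tau+\ell\le T$. The interval $(\sigma,s']$ contains $\ell$ pushing rounds and ends with $\tau$ listening rounds.

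Write $\mathbb E_\sigma$ for expectation given the first $\sigma$ rounds. By (1),
$$\mathbb E_\sigma\sum_{t=\sigma+1}^{s'}D_t\ge\mathbb E_\sigma\max Y_{s'}-\max Y_\sigma-\ell.$$
We bound the first term on the right using
$$\max Y_{s'}\ge\tfrac12(Y_{s',a}+Y_{s',a'})+\tfrac12|Y_{s',a}-Y_{s',a'}|.$$
The first summand has conditional mean at least $\max Y_\sigma-3\ell$.

For the second, consider the last $\tau$ increments of $Y_{t,a}-Y_{t,a'}$. Under either rule, they are i.i.d., symmetric, independent of what precedes them, bounded by $4$ and of variance $4$. Their sum $\Xi$ has $\mathbb E\Xi^2=4\tau$ and $\mathbb E\Xi^4\le112\tau^2$. By symmetry and Hölder's inequality, for any real $x$,
$$\mathbb E|x+\Xi|\ge\mathbb E|\Xi|\ge\frac{(\mathbb E\Xi^2)^{3/2}}{(\mathbb E\Xi^4)^{1/2}}\ge\tfrac34\sqrt\tau=12\ell.$$
Hence $\mathbb E_\sigma\sum_{t=\sigma+1}^{s'}D_t\ge6\ell-4\ell=2\ell$. Each round lies in $(s,s']$ for at most two blocks. Summing over blocks and members therefore gives $L\ge\ell u$.

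*Step 4: conclusion.* Combining $L\ge\ell u$ with (9) gives $L\ge\ell bd/4104\gtrsim kT/\sqrt m$. By Lemma 4, the adaptive adversary forces
$$R(T)\ge ckT/m^{3/2}-2\sqrt{T\log N}.$$
The omniscient adversary of Step 1 forces the same with $m$ in place of $m^{3/2}$, for every $T$.

An adversary that only listens forces $R(T)=\mathbb E\max G_T$. For $T\ge\log N$, the expected maximum of $N$ independent $T$-step simple random walks is at least $c\sqrt{T\log N}$; this is the standard lower bound for prediction with experts (see Orabona and Pál, 2015). Taking the better of the two adversaries proves the theorem. In the omitted adaptive case $T<4\tau$, we have $kT/m^{3/2}\le T/\sqrt m\lesssim\sqrt T$, so listening alone suffices. ∎

## 4 Discussion

Against an adaptive adversary, reusing $m$ streams costs order $m^{-3/2}$ per round, up to logarithms, when the number of actions is fixed. This rate needs the noise to keep arriving and the votes to stay hidden. Indeed, the omniscient adversary of Theorem 2 only uses the set of actions that have a vote, so publishing the ensemble's vote shares already raises the cost to order $1/m$.

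Our bounds hold in expectation, and leave a factor of $\log(2mN)$ open for (RW). For (SFP), they determine the dependence on $m$ and $T$ up to logarithms, but not the dependence on $N$. We have also only studied the rule that follows a uniformly random member. Our adaptive adversary relies on detecting actions with a single supporter, and it would be interesting to know whether discarding actions with very few votes allows for fewer streams still.

## A Proof of Lemma 5: leakage

Write $n_i=n_{t,i}$. Given all the signs and $A_1,\dots,A_{t-1}$, the action $A_t$ has law $n/m$. Hence $\iota^j_t\le\mathbb E\,\mathrm{KL}(n/m\,\|\,q^j)$ for any distribution $q^j$ determined by $H^j_{t-1}$. The votes of the other members are so determined, and we may take
$$q^j_i=\frac{n_i-\mathbf 1[i=A^j_t]+\delta}{m-1+N\delta},\qquad\delta=\frac1{mN}.$$
Let $\nu$ be the number of votes for $A^j_t$. Then
$$\mathrm{KL}(n/m\,\|\,q^j)=\sum_i\frac{n_i}m\log\frac{n_i}{n_i-\mathbf 1[i=A^j_t]+\delta}+\log\Big(1-\frac1m+\frac1{m^2}\Big).$$
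The terms with $i\ne A^j_t$ are nonpositive, so this is at most
$$\frac\nu m\log\frac\nu{\nu-1+\delta}-\frac1m+\frac1{m^2}.$$
If $\nu=1$, this is at most $\log(mN)/m$. If $\nu\ge2$, it is at most $2/(m\nu)+1/m^2$, because $\nu\log\frac\nu{\nu-1}\le1+\frac2\nu$.

Now sum over $j$, grouping members by their vote. At most $k$ actions have votes, so the total is at most $k(3+\log(mN))/m$. ∎

## B Proof of Claim 7: properties of the soft leader

Write $p=p_w(y)$, and note that $\kappa_w(y)=\sum_{i\ne l}p_ip_l$.

(a) Moving $y$ by at most $1$ in the supremum norm changes each product $p_ip_l$ by a factor of at most $e^{4/w}\le e^4$.

(b) Condition on all signs other than $\epsilon_i$. The mean of $\epsilon_ip_w(y+\epsilon)_i$ is then the average, over a segment of points within distance $1$ of $y$, of
$$\partial_i(p_w)_i=\frac1w\sum_{l\ne i}(p_w)_i(p_w)_l.$$
By the argument for (a), this is within a factor of $e^4$ of its value at $y$. Summing over $i$ gives $\mathbb E\langle\epsilon,p_w(y+\epsilon)\rangle\asymp\kappa_w(y)/w$. Apply (a) once more.

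(c) Let $a$ be the leader of $y$. Any probability vector $q$ satisfies $\|q-e_a\|_2\le\sqrt2(1-q_a)$, where $e_a$ is the $a$th basis vector. Also $p_1(y)_a\ge p_w(y)_a\ge\|p_w(y)\|_2^2$. Thus $\|p_1(y)-p_w(y)\|_2\le2\sqrt2\,\kappa_w(y)$. Square this and use $\kappa_w\le1$.

(d) Let $q=p_1(y)$, with leader $a$. If $\operatorname{gap}(y)\le4$, then $1-q_a\ge e^{-4}q_a$. So $\kappa_1(y)\ge1-q_a\ge1/(1+e^4)$. ∎

## C Proof of Lemma 8: crowding under (RW)

Fix $t$. The vectors $Z^1_t,\dots,Z^m_t$ are i.i.d., whatever the adversary does. For deterministic $x\in\mathbb R^N$, Claim 7(b), exchangeability and (2) give
$$\mathbb E\kappa_w(x+Z^j_t)\lesssim w\,\mathbb E\langle\epsilon^j_t,p_w(x+Z^j_t)\rangle=\frac wt\,\mathbb E\langle Z^j_t,p_w(x+Z^j_t)\rangle\le2w\sqrt{\frac{\log N}t}.$$
This is a discrete analogue of the Gaussian smoothing calculation of Abernethy et al. (2014). Write $\mu=Cw\sqrt{(\log N)/t}$ for the resulting bound.

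Since $\kappa_w\in[0,1]$, for every $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sum_j\kappa_w(x+Z^j_t)\Big)\le\exp(e^\lambda m\mu).$$
The vector $G_t$ is within distance $1$ of the grid $\{-t,\dots,t\}^N$. By Claim 7(a) and Jensen's inequality, with $x$ ranging over this grid,
$$\sum_j\mathbb E\kappa_w(Y^j_t)\lesssim\mathbb E\max_x\sum_j\kappa_w(x+Z^j_t)\le\frac{N\log(2t+1)+e^\lambda m\mu}\lambda.$$

If $t\le(2mN)^8$, take $\lambda=1$ to get a bound of order $m\mu+N\Lambda$. Otherwise, take $\lambda=\frac14\log t$. As $w\le m$, we then have $e^\lambda m\mu\lesssim1$, and the bound is of order $N$.

The left-hand side is also at most $m$. In all cases it is therefore at most $C(m\mu+k\Lambda)$. Summing over $t$ proves the lemma. ∎

## D Proof of Lemma 9: crowding under (SFP)

We use a small correction to the heat kernel.

**Claim 10.** *There is a universal $C_0>0$ such that $f(s,x)=s^{-1/2}\exp\big(-x^2/(2s)-C_0/s\big)$ satisfies*
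$$\tfrac12\big(f(s,x+\alpha)+f(s,x-\alpha)\big)\le f(s+\alpha^2,x)\quad\text{for all }s\ge1,\ |\alpha|\le1,\ x\in\mathbb R.$$

*Proof.* Put $\theta=\alpha^2/s\le1$ and $z=\alpha x/s$. The logarithm of the ratio of the left side to the right side is
$$\Big[\log\cosh z-\frac{z^2}{2(1+\theta)}\Big]+\frac{\log(1+\theta)-\theta}2-\frac{C_0\alpha^2}{s^2(1+\theta)}.$$
The middle term is nonpositive, and the last is at most $-C_0\theta^2/2$.

If $|z|\ge4$, the bracket is at most $|z|-z^2/4\le0$. On $[-4,4]$, the function $(z^2/2-\log\cosh z)/z^4$ extends continuously to $0$ and is positive, so it is at least some $c_0>0$. The bracket is then at most $\theta z^2/2-c_0z^4\le\theta^2/(16c_0)$. Take $C_0=1/(8c_0)$. ∎

*Proof of Lemma 9.* Let $v_t=\sum_{s\le t}\alpha_s^2$ and $S^j_t=\sum_{s\le t}\epsilon^j_s\alpha_s$. Set $B=1$ if $T\le(2m)^6$, and $B=T^{1/4}$ otherwise. For integers $V\in[0,T]$, $x\in[-T,T]$ and $r\in[1,T]$, define
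$$\Pi_t=\prod_{j=1}^m\Big(1+Br\,f(r^2+V-v_t,\ S^j_t-x)\Big)\quad\text{if }v_t\le V,$$
and $\Pi_t=0$ otherwise.

Both $\alpha_t$ and $v_t$ are fixed before the independent signs of round $t$ are drawn. By Claim 10, $\Pi$ is therefore a nonnegative supermartingale. Its initial value satisfies $\log\Pi_0\le Bmr/\sqrt{1+V}$.

Let $X_0\ge0$ be the maximum of $\log(\Pi_t/\Pi_0)$ over $0\le t\le T$ and all triples $(V,x,r)$. Ville's inequality and a union bound give $\mathbb P(X_0\ge z)\le CT^3e^{-z}$ for $z>0$. Thus $\mathbb EX_0\lesssim\log(2T)$.

Now fix $t$ and an integer $r\in[T]$. Choose $V=\lceil v_t\rceil$, and choose $x$ within $1$ of $-\sum_{s\le t}\alpha_s$. Then $r^2+V-v_t\in[r^2,2r^2]$, and every member with $|y^j_t|\le r$ has $|S^j_t-x|\le2r$. Each such member contributes to $\Pi_t$ a factor of at least
$$1+c_1B\ge(1+B)^{c_1},\qquad c_1=2^{-1/2}e^{-2-C_0}.$$
All other factors are at least $1$. Taking logarithms,
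$$M_t(r)\le\frac C{\log(1+B)}\Big(\frac{Bmr}{\sqrt{1+v_t}}+X_0\Big).$$
After enlarging $C$, this extends to real $r\in[1,T]$ by rounding up, and to $r>T$ because $M_t(r)\le m$. We may thus take
$$\rho_t=\frac{CB}{\log(1+B)\sqrt{1+v_{t-1}}},\qquad X=\frac{CX_0}{\log(1+B)}.$$

Both choices of $B$ give $\mathbb EX\lesssim\log(2m)$. By Cauchy–Schwarz, and since $z\le2\log(1+z)$ on $[0,1]$,
$$\sum_t\frac{|\alpha_t|}{\sqrt{1+v_{t-1}}}\le\Big(T\sum_t\frac{\alpha_t^2}{1+v_{t-1}}\Big)^{1/2}\le\sqrt{2T\log(1+T)}.$$
If $B=1$, this gives $\sum_t|\alpha_t|\rho_t\lesssim\sqrt{T\log(2T)}$. Otherwise, it gives $\sum_t|\alpha_t|\rho_t\lesssim T^{3/4}\le T/m^{3/2}$. ∎

## E Proof of Proposition 3: frozen perturbations

We use $d$, $Q_t$ and the pushing rule of Section 3.4. A block now consists of $2m$ listening rounds with zero payoffs, followed by one pushing round. Votes do not change within a block. The calculation in Step 2 of that section, with $S$ empty, gives $\mathbb EQ_t\ge d/4$ for each pushing round.

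Consider running $b=\lceil16m\eta\rceil$ blocks. The argument for (8) applies again, with an error of at most $2m\eta$ from the initial and final perturbations. The expected total switching cost is therefore at least
$$bd/4-2m\eta\ge bd/8.$$
All of this cost is incurred in pushing rounds.

The adversary stops after a number of blocks chosen uniformly from $[b]$. Let $g$ be the payoff vector of its last push, and let $D^j$ be the switching cost of member $j$ in that round. Then $\mathbb E\sum_jD^j\ge d/8$. It now plays the pair of payoff vectors $(-g,g)$ as many times as possible, with zero payoffs in any leftover round.

Let $Y^j$ be the score of member $j$ just before the last push. Let $a$ and $a'$ be the leaders of $Y^j$ and $Y^j+g$. In each subsequent pair of rounds, the member's votes earn $g_a-g_{a'}$. Since $Y^j_{a'}\le Y^j_a$,
$$D^j=(Y^j+g)_{a'}-(Y^j+g)_a\le g_{a'}-g_a.$$
So the member's votes earn at most $-D^j$ per pair.

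As $b\le17m\eta$, our assumption gives $T\ge64mb$, and there are at least $T/4$ pairs. The learner earns at most $b$ before they begin, while action $N$ earns zero throughout. Hence
$$R(T)\ge\frac T4\cdot\frac d{8m}-b\ge\frac{dT}{64m}\ge\frac{kT}{128m}.\qquad∎$$
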